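# Causal Mediation Analysis without an Outcome Model: How Many Irregular Visits Does a Finite-Rank Mediator Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mediation analysis for sparse longitudinal data often combines a functional principal component model for the mediator with a linear structural equation for the outcome. We study when the outcome equation can be discarded. The mediator has a known number $R$ of components, treatment tilts their scores exponentially, sequential ignorability holds, and each of $n$ units is measured with normal error at $K$ uniformly distributed times. If $K>R/2$ and the components are smooth and nondegenerate, then under moment conditions the time-averaged indirect effect has a root-$n$ consistent, asymptotically normal estimator. The components, the score distribution and the dependence of the outcome on the mediator history may all be unknown. If $K\le R/2$ and the components are piecewise analytic, then even for a known normal mediator law, and for almost every treatment shift, the minimax error is at least $\exp\{-C(\log n)^{(K-1)/(R-K)}\log\log n\}$. This excludes every polynomial rate. For all $2\le K\le R/2$, we construct analytic components for which the effect is identified and the exponent $(K-1)/(R-K)$ is attained.

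## 1. Introduction

An indirect effect measures how an outcome $Y$ responds to the change that a treatment $Z$ produces in a mediator $M$. Under sequential ignorability it is determined by the joint law of $(Z,M,Y)$ (Imai, Keele and Yamamoto, 2010). Lindquist (2012) carried this framework over to densely recorded mediator curves. Zeng et al. (2021) treated mediator and outcome processes that are seen only at sparse, irregular visits. They reduce the mediator to a few normal scores by functional principal component analysis (FPCA), and let the outcome depend linearly on the current mediator value, with no treatment interaction. Later work allows history dependence through a dynamic mixed model (Le Bourdonnec, Valeri and Proust-Lima, 2024).

The identification formula of Zeng et al. is nonparametric, but it involves the law of complete trajectories. It does not say whether a few noisy visits permit estimation without an outcome equation, or at what rate.

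Two other lines of research bear on this question. The first corrects for error in latent covariates, by conditional scores (Tsiatis and Davidian, 2001) or by conditionally unbiased weights (McCaffrey, Lockwood and Setodji, 2013). These methods start from a noisy estimate of a unit's whole latent vector, which here requires at least as many visits as components. The second studies random coefficients with fewer observations than coefficients. There, identification depends on whether a polynomial vanishes on the available directions (Masten, 2018; Gaillac and Gautier, 2021). Closest to our work, Botosaru and Powell (2026) give a necessary and sufficient support condition for identifying moments of a given order in short panels, and study their estimation. An indirect effect with an unrestricted outcome involves moments of all orders. Its rate therefore depends on how quickly the moment equations become ill conditioned, which an identification condition does not reveal.

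In this paper we bound that growth from both sides. With $R$ nondegenerate components and $K$ random visits, it is at most exponential in the order when $K>R/2$. This is slow enough for root-$n$ estimation when treatment tilts the scores exponentially. When $K\le R/2$, it is faster than exponential for every piecewise analytic set of components. Then, for almost every treatment shift, no polynomial rate is possible, even when the effect is identified. A construction shows that the exponent in our lower bound is sharp (Section 3). Above the threshold, and under smoothness conditions, we also dispense with normality of the scores and with knowledge of the components (Section 4).

Several of our tools are borrowed. The Hermite correction for normal error follows Stefanski (1989). The dimension count for secants of a curve is classical. The auxiliary polynomial in the lower bound is a device from transcendental number theory, and Coman and Poletsky (2003) prove related polynomial inequalities on the exponential curve.

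## 2. Motivating Example: Three Components and Four

Zeng et al. summarize the social bonds of wild baboons by three components. Suppose a centered mediator is $\psi(t)'\zeta$ with $\psi(t)=(1,t,t^2)'$, and consider an outcome recorded at time $t$. Mediator measurements at times $t$ and $u$ are informative about $w'\zeta$ for
$$w=a_1\psi(t)+a_2\psi(u).$$
No unit's three scores can be recovered from two measurements. However, $u$ varies across units, and the map $(a_1,a_2,u)\mapsto w$ has Jacobian $a_2(u-t)^2$. The population therefore supplies an open set of directions.

Now add the component $t^3$ and write $w=(w_0,\dots,w_3)'$. Every available direction satisfies
$$(w_1-tw_0)(w_3-tw_2)-(w_2-tw_1)^2=0 .$$
Lemma 2 below turns such a relation into two outcome mechanisms with the same observed law and different indirect effects.

In general, the visit at which the outcome is read supplies one dimension and every other visit supplies two. This suggests comparing $2K-1$ with $R$. The count alone does not settle the problem, because analytic components need not satisfy any polynomial relation.

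## 3. Causal Mediation Framework

### 3.1 Setup and causal estimands

We observe $n$ independent and identically distributed units, and suppress the unit index. The treatment is $Z\in\{0,1\}$, with $0<P(Z=1)<1$. The visit times $t_1,\dots,t_K$ are independent and uniform on $[0,1]$, and are not sorted. We record
$$M_j=M^{t_j}+\varepsilon_j,\qquad Y_j=Y^{t_j}+\nu_j,\qquad \varepsilon_j\sim N(0,\sigma_m^2),\quad \nu_j\sim N(0,\sigma_y^2),$$
where $\sigma_m,\sigma_y>0$. Times and errors are mutually independent, and independent of everything else. There are no covariates.

Let $\mathbf M(z)$ be the potential mediator process and $Y^t(z,\mathbf m)$ the potential outcome. The realized processes are $\mathbf M(Z)$ and $Y^t(Z,\mathbf M(Z))$. Our estimand is the time-averaged causal mediation effect
$$\tau=\int_0^1E\{Y^t(0,\mathbf M(1))-Y^t(0,\mathbf M(0))\}\,dt .$$
The time-averaged total effect is a difference of group means of $Y_1$, so the complementary direct effect follows by subtraction.

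### 3.2 Assumptions and the visit threshold

**Assumption 1 (Sequential ignorability).** We have $Y^t(z,\mathbf m)=\mathcal G_z(t,\mathbf m|_{[0,t]},U)$ for measurable maps $\mathcal G_z$, where $Z$, $U$ and $(\mathbf M(0),\mathbf M(1))$ are mutually independent.

This implies both ignorability assumptions of Zeng et al. It permits nonlinearity, interaction with treatment, and dependence on the whole mediator history.

**Assumption 2 (Mediator model).** For some $R\ge2$,
$$M^t(z)=\mu(t)+\psi(t)'\zeta(z),$$
where $\mu$ and $\psi=(\psi_1,\dots,\psi_R)'$ are continuous and the $\psi_r$ are linearly independent. The vector $\zeta(0)$ has mean zero, nonsingular covariance, and finite exponential moments of every order. For some $h\in\mathbb R^R$, the law of $\zeta(1)$ has density proportional to $e^{h'x}$ relative to that of $\zeta(0)$.

Zeng et al. take normal scores whose means depend on treatment and whose variances do not. After a linear change of $\psi$, this is the case $\zeta(z)\sim N(zh,I)$, which we call the *normal model*. Let $E_0$ denote expectation given $Z=0$, and put $\zeta=\zeta(Z)$ and $\bar Y=\int_0^1 Y^t\,dt$. Assumptions 1 and 2 give
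$$\tau=\frac{E_0(\bar Ye^{h'\zeta})}{E_0(e^{h'\zeta})}-E_0\bar Y. \tag{3.1}$$

**Assumption 3 (Nondegeneracy).** The curve $\psi$ is $C^1$, and $\psi(t)\ne0$ for all $t$. If $f,g$ are linearly independent elements of the span of the $\psi_r$, their Wronskian $f\dot g-\dot fg$ is not identically zero.

The Wronskian condition holds whenever the $\psi_r$ are analytic and linearly independent on some interval. Assumption 3 also holds for almost all coefficients in the spline basis of Zeng et al. when there are at least $3R(R-1)$ knots (Appendix A.1).

Fix a normal model, and regard $\mu,\psi,h,\sigma_m,\sigma_y$ and $P(Z=1)$ as known. Define the minimax error
$$\mathcal E_n=\inf_{\hat\tau}\ \sup\ E|\hat\tau-\tau|,$$
where the supremum is over outcome mechanisms that satisfy Assumption 1 and have $E\{\int_0^1(Y^t)^4dt\mid Z\}\le1$. We call $\psi$ *piecewise analytic* if $[0,1]$ splits into finitely many intervals, on each of which $\psi$ agrees with a function analytic near the closed interval.

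**Theorem 1.** *Consider the normal model.*

*(a) If $K>R/2$, Assumption 3 holds and $h\neq0$, then $\mathcal E_n\asymp n^{-1/2}$.*

*(b) If $K\le R/2$ and $\psi$ is piecewise analytic, then for Lebesgue-almost every $h$ there is a constant $C$ such that, for all large $n$,*
$$\mathcal E_n\ge\exp\{-C(\log n)^{(K-1)/(R-K)}\log\log n\}.$$
*If in addition $\psi$ is piecewise polynomial or $K=1$, then $\tau$ is not identified, for almost every $h$.*

*(c) For every pair with $2\le K\le R/2$, there is an analytic $\psi$ satisfying Assumption 3 for which $\tau$ is identified for every $h$ and, for almost every $h$,*
$$\mathcal E_n=\exp\{-(\log n)^{(K-1)/(R-K)+o(1)}\}.$$

The proof is in Appendices A.1–A.3. When $K\le R/2$, the exponent $(K-1)/(R-K)$ is less than one, so the bound in (b) decays more slowly than every power of $n$. For nondegenerate piecewise analytic components and almost every $h$, root-$n$ estimation therefore requires exactly $\lfloor R/2\rfloor+1$ visits. Part (c) shows that the obstruction persists when identification holds.

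The theorem also covers bounded visit counts that vary independently of everything else, with $K$ the largest count of positive probability. The upper bounds use the units with $K$ visits, and deleting visits preserves the lower bounds.

## 4. Weighting via functional principal component analysis

By (3.1), it suffices to find an observable weight with conditional mean $e^{h'\zeta}$. For $u=(u_2,\dots,u_K)\in[0,1]^{K-1}$ and $a\in[-1,1]^K$, put
$$\Phi_t(u,a)=a_1\psi(t)+\sum_{j=2}^Ka_j\psi(u_j).$$
Let $\langle\cdot\rangle$ denote the uniform average over $(u,a)$. Let $m_k(w)$ be the vector of monomials of degree $k$ in $w\in\mathbb R^R$, and set
$$G_k(t)=\langle m_k(\Phi_t)m_k(\Phi_t)'\rangle .$$
Define Hermite polynomials by $\sum_kH_k(x;v)s^k/k!=e^{sx-vs^2/2}$. The weight is $W=\sum_{k\ge0}W_k$, where
$$W_k=\frac{m_k(h)'G_k(t_1)^{-1}}{2^K\,k!}\int_{[-1,1]^K}m_k\Big(\sum_ja_j\psi(t_j)\Big)H_k\Big(\sum_ja_j\{M_j-\mu(t_j)\};\sigma_m^2|a|^2\Big)da. \tag{4.1}$$
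Appendix A.1 shows that, under Assumption 3 with $K>R/2$,
$$E(W\mid Z,\zeta,t_1,Y_1)=e^{h'\zeta},\qquad |W|\le C\exp\Big(C\sum_j|M_j|\Big). \tag{4.2}$$
Neither property uses the distribution of the scores.

We estimate the unknown quantities in three steps. Write $\mathbb P_n$ for the average over control units.

1. **FPCA.** Let $\mathbf b(t)$ be an orthonormal basis of the cubic splines with $D=\lceil n^{2/13}\rceil$ equally spaced knots. Put $\hat\mu(t)=\mathbf b(t)'\mathbb P_n\{\mathbf b(t_1)M_1\}$, and define $\hat\mu_1$ likewise from the treated units. Let $(\hat\lambda_r,\hat\psi_r)_{r\le R}$ be the leading eigenpairs of the symmetrization of the kernel
$$\mathbf b(s)'\,\mathbb P_n\{\mathbf b(t_1)\mathbf b(t_2)'M_1M_2\}\,\mathbf b(t)-\hat\mu(s)\hat\mu(t).$$
Put $\hat\sigma_m^2=\mathbb P_nM_1^2-\int\hat\mu^2-\sum_r\hat\lambda_r$ and $\hat\chi=\int\hat\psi\,(\hat\mu_1-\hat\mu)$.

2. **Tilt.** Let $\hat W(g)$ be the weight computed from $\hat\mu,\hat\psi,\hat\sigma_m^2$, with $g$ in place of $h$. Let $\hat h$ minimize $e^{-g'\hat\chi}\,\mathbb P_n\hat W(g)$ over $|g|\le h_{\max}$.

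3. **Effect.** Put $\hat\tau=\mathbb P_n\{Y_1\hat W(\hat h)\}/\mathbb P_n\hat W(\hat h)-\mathbb P_nY_1$. If any step is undefined, put $\hat\tau=0$.

**Theorem 2.** *Let Assumptions 1–3 hold, with $R$ known, $K>R/2$, $|h|<h_{\max}$ and $E_0\int(Y^t)^4dt<\infty$. Take the $\psi_r$ to be the orthonormal eigenfunctions of the control covariance, and suppose their eigenvalues are distinct. Suppose $\mu$ and $\psi$ are $C^2$ and piecewise $C^4$. Then $\sqrt n(\hat\tau-\tau)$ converges in distribution to a centered normal law.*

The proof is in Appendix A.4. The smoothness condition covers analytic functions and cubic splines with unknown knots. Thus, for a mediator with three such components, two visits per unit allow both the outcome equation and the normality of the scores to be dropped with no loss in rate.

## 5. Discussion

The outcome equation of Zeng et al. plays different roles on the two sides of $K=R/2$. Above the threshold it is unnecessary for root-$n$ estimation. At or below it, their own mediator model, with spline components and normal scores, leaves the effect unidentified for almost every shift unless the outcome is restricted. Other analytic components can restore identification, but not a polynomial rate.

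Our results concern rates. The variance of $W$ may be large, we have not studied finite-sample performance, and Theorem 2 claims neither efficiency nor uniformity over mediator laws. Exact finite rank and independent uniform visit times are idealizations, especially when death ends follow-up. The lower bound uses piecewise analyticity, and we do not know the best threshold attainable by components that are merely smooth. We also do not know whether the rate in Theorem 1(c) holds for typical analytic components.

## Appendix

Positive constants $c,C$ may change from line to line. They may depend on the fixed model, but not on $n$, $k$, $N$ or $t$. For a polynomial $p$, let $\|p\|$ be the sum of the absolute values of its coefficients, and put $\|p\|_t=\langle p(\Phi_t)^2\rangle^{1/2}$.

If $Q\subset\mathbb R^d$ is a cube and $p$ has total degree at most $k$, with $k\ge1$, then
$$|p(z)|\le\{C_Q(1+|z|)\}^k\|p\|_{L^2(Q)}\quad(z\in\mathbb C^d),\qquad \|p\|\le C_Q^k\|p\|_{L^2(Q)}. \tag{A.1}$$
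The first bound follows by expanding $p$ in products of Legendre polynomials. The second then follows from Cauchy's estimates.

### A.1 Proof of Theorem 1(a)

**Lemma 1.** *Under Assumption 3 with $K>R/2$, every homogeneous $p$ of degree $k\ge1$ satisfies $\|p\|\le C^k\|p\|_t$ for all $t$. One constant $C$ serves for all curves in a $C^1$ neighborhood of $\psi$.*

*Proof.* Fix $t$ and start with the line $V$ spanned by $\psi(t)$. If $V$ has codimension at least two, take independent vectors $v_1,v_2\perp V$. The Wronskian of $v_1'\psi$ and $v_2'\psi$ is nonzero at some interior point $u$. Adjoining $\psi(u)$ and $\dot\psi(u)$ then raises the dimension of $V$ by two. If $V$ has codimension one, linear independence gives an interior $u$ with $\psi(u)\notin V$. Since $2K-1\ge R$, at most $K-1$ steps produce $\mathbb R^R$.

Hence $\Phi_t$ has surjective derivative at an interior point with all $a_j=1/2$. Select $R$ of its $2K-1$ arguments with invertible Jacobian. By the inverse function theorem, a small ball in these arguments is mapped injectively, with bounded Jacobian, onto a set containing a cube $Q$. The same ball and cube work after small changes in the other arguments, in $t$, and in $\psi$ in the $C^1$ norm. Changing variables gives $\|p\|_t\ge c\|p\|_{L^2(Q)}$ throughout this neighborhood. Cover $[0,1]$ by finitely many such neighborhoods and apply (A.1). ∎

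Lemma 1 gives $\|G_k(t)^{-1}\|_{\rm op}\le C^k$. Cauchy's estimate for the generating function gives, for every $\lambda>0$ and real $x,v$,
$$|H_k(x;v)|/k!\le\lambda^{-k}\exp(\lambda|x|+|v|\lambda^2/2). \tag{A.2}$$
With $\lambda$ large and fixed, we obtain $|W_k|\le C2^{-k}\exp(C\sum_j|M_j|)$. This proves the bound in (4.2).

If $\varepsilon\sim N(0,v)$, then $EH_k(x+\varepsilon;v)=x^k$. Averaging (4.1) over the mediator errors therefore replaces $H_k$ by $(w'\zeta)^k$, where $w=\sum_ja_j\psi(t_j)$. Write $(w'\zeta)^k=m_k(w)'c_k(\zeta)$. Averaging next over $t_2,\dots,t_K$ gives
$$m_k(h)'G_k(t_1)^{-1}G_k(t_1)c_k(\zeta)/k!=(h'\zeta)^k/k!. \tag{A.3}$$
The variables averaged out are independent of $(Z,\zeta,t_1,Y_1)$. Summing over $k$ proves (4.2).

In the normal model, it follows that
$$\frac{1-Z}{P(Z=0)}\,Y_1\,(e^{-|h|^2/2}W-1) \tag{A.4}$$
has mean $\tau$. By the Cauchy–Schwarz inequality, its variance is bounded uniformly over the outcome class. Its sample mean gives $\mathcal E_n\le Cn^{-1/2}$.

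For the converse, fix $t_*<1$ so close to $1$ that the Gram matrix of $\psi$ on $[0,t_*]$ is nonsingular. Least squares on $[0,t_*]$ then recovers the scores $\zeta(\mathbf m)$ from a path $\mathbf m$. Consider the mechanisms
$$Y^t(0,\mathbf m)=c(t-t_*)_+\{U\pm n^{-1/2}h'\zeta(\mathbf m)\},\qquad Y^t(1,\mathbf m)=0,$$
with $U\sim N(0,1)$. Their effects differ by a positive multiple of $n^{-1/2}$. Even with complete trajectories, the Kullback–Leibler divergence between the two samples is at most $2|h|^2$. Le Cam's two-point bound gives $\mathcal E_n\ge cn^{-1/2}$. ∎

*Generic splines.* Assumption 3 holds for almost all coefficients in the basis $1,t,|t-k_1|^3,\dots,|t-k_L|^3$ when $L\ge3R(R-1)$. For the Wronskian condition, it suffices that the Wronskians of the pairs $(\psi_r,\psi_s)$, $r<s$, be linearly independent. Their Gram determinant is a polynomial in the coefficients, so one example is enough. Give each pair its own six consecutive knots. On that stretch, let $\psi_r,\psi_s$ be the two cubic B-splines and let the other components vanish. The Wronskians are then nonzero with disjoint supports. Finally, a $C^1$ curve is a null set in $\mathbb R^R$, so $\psi$ avoids the origin for almost every intercept.

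### A.2 Proof of Theorem 1(b)

Choose $t_*$ as above and beyond the last breakpoint of $\psi$. Put $I=[t_*,1]$. We first convert a polynomial that nearly vanishes on the available directions into a lower bound.

**Lemma 2.** *Let $p(t,w)=\sum_{l=1}^N\eta_l(t)p_l(w)$. Suppose the $p_l$ are homogeneous of degree $k\ge1$ with $\sum_l\|p_l\|\le1$, and the $\eta_l$ are continuous, vanish on $[0,t_*]$, and satisfy $\sum_l|\eta_l|\le1/3$. Put*
$$\delta=\sup_{t_1,\dots,t_K}\Big\|a\mapsto p\Big(t_1,\sum_ja_j\psi(t_j)\Big)\Big\|.$$
*There are two admissible outcome mechanisms whose observed laws for one unit are within total variation distance $\delta$, and whose effects are $\pm\tau_*$, where*
$$\tau_*=\epsilon_ke^{-|h|^2/4}\int_0^1p(t,h)\,dt,\qquad \epsilon_k=C^{-k}(k!)^{-1/2}.$$
*Consequently $\mathcal E_n\ge(1-n\delta)|\tau_*|$.*

*Proof.* Let $\varphi$ and $\gamma$ be the densities of $N(0,I_R)$ and $N(0,I_R/2)$. Define
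$$f_l=\epsilon_k\{p_l(-\partial)\gamma\}/\varphi .$$
Cramér's inequality for Hermite functions states that $|(d/dx)^je^{-x^2}|\le1.09\,(2^jj!)^{1/2}e^{-x^2/2}$. It gives $\sum_l|f_l|\le1/2$ when the constant in $\epsilon_k$ is large.

Let $\pi$ be the standard logistic density, for which $-\dot\pi(s)/\pi(s)=\tanh(s/2)$. Given $\zeta(\mathbf m)=x$, use $U$ to generate $\xi\in\mathbb R^N$ with density
$$\Big\{1\pm\sum_lf_l(x)\tanh(\xi_l/2)\Big\}\prod_l\pi(\xi_l).$$
Set $Y^t(0,\mathbf m)=\sum_l\eta_l(t)\xi_l$ and $Y^t(1,\mathbf m)=0$. Assumption 1 holds because the outcome vanishes until $t_*$. The fourth-moment bound holds because $E\xi_l^4$ equals the logistic fourth moment, which is less than $3^4$.

Integration by parts gives $E(\xi_l\mid x)=\pm f_l(x)$, together with
$$\int f_l\varphi=0,\qquad\int f_l(x)\varphi(x)e^{h'x-|h|^2/2}dx=\epsilon_kp_l(h)e^{-|h|^2/4}.$$
So the effects are $\pm\tau_*$.

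Now condition on $Z=0$ and the visit times. Let $g_M$ be the density of $(M_j)_j$ when $\zeta$ has density $\gamma$. Let $g_Y$ be the density of $(Y_j)_j$ when the $\xi_l$ are independent logistic variables. Put $q_j(a)=p(t_j,\sum_ia_i\psi(t_i))$. Taking Fourier transforms shows that the two observed densities differ by
$$-2\epsilon_k\sum_{j=1}^K\{q_j(-\partial)g_M\}\otimes\partial_jg_Y .$$
By symmetry of the times, $\|q_j\|\le\delta$ for every $j$. Both $g_M$ and $g_Y$ are convolutions with normal error densities. Hence $\|\partial^\alpha g_M\|_1\le\sigma_m^{-k}\sqrt{k!}$ for $|\alpha|=k$, and $\|\partial_jg_Y\|_1\le\sigma_y^{-1}$. The total variation distance is therefore at most
$$K\epsilon_k\sigma_m^{-k}\sigma_y^{-1}\sqrt{k!}\,\delta\le\delta,$$
after enlarging the constant in $\epsilon_k$. Treated units have the same law under both mechanisms. The distance for $n$ units is at most $n\delta$, and the two-point bound completes the proof. ∎

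*Step 1: an auxiliary polynomial.* Let $K\ge2$ and $\beta=(R-K)/(K-1)>1$. Let $L_1,L_2,\dots$ be the orthonormal sine basis of $L^2(I)$, extended by zero. For $N\ge k$, consider
$$p^\circ(t,w)=\sum_{l=1}^NL_l(t)p_l(w),$$
with each $p_l$ homogeneous of degree $k$. These functions form a space of dimension at least $cNk^{R-1}$.

Restrict $t_1$ to $I$, and restrict each other $t_j$ to one analytic piece. Write
$$p^\circ\Big(t_1,\sum_ja_j\psi(t_j)\Big)=\sum_{|\alpha|=k}c_\alpha(t_1,\dots,t_K)a^\alpha .$$
There are at most $(k+1)^{K-1}$ indices $\alpha$. Each $c_\alpha$ extends analytically to a fixed product of Bernstein ellipses with parameter $\rho>1$. If $\sum_l\|p_l\|=1$, it is bounded there by $C^N$. Its tensor Chebyshev coefficient of index $(i_1,\dots,i_K)$ is then at most $2^KC^N\rho^{-\sum_j i_j}$ in absolute value.

For every $\alpha$ and every choice of pieces, require the coefficients with $\max_ji_j<BN$ to vanish. For a large fixed integer $B$, summing the remaining coefficients shows that every normalized solution satisfies
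$$\sup_{t_1,\dots,t_K}\sum_\alpha|c_\alpha|\le e^{-N}. \tag{A.5}$$
We have imposed at most $Ck^{K-1}N^K$ homogeneous linear conditions. This is less than $cNk^{R-1}$ if $N=\lfloor c_0k^\beta\rfloor$ with $c_0$ small. Since $\beta>1$, we also have $N\ge k$ for large $k$. So for each large $k$ there is a solution with $\sum_l\|p_l\|=1$. It does not depend on $h$.

*Step 2: its value at $h$.* We use the inequality of Brudnyi and Ganzburg (1973): if $V\subset\mathbb R^R$ is a convex body, $S\subset V$ has positive measure, and $p$ has degree at most $k$, then
$$\sup_V|p|\le(4R|V|/|S|)^k\sup_S|p|.$$
Choose $l$ with $\|p_l\|\ge1/N$. On a fixed cube $V$, (A.1) gives $\sup_V|p_l|\ge C^{-k}$. Hence $\{h\in V:|p_l(h)|\le k^{-2k}\}$ has measure at most $Ck^{-2}$. By the Borel–Cantelli lemma, for almost every $h\in\mathbb R^R$ and all large $k$,
$$\int p^\circ(t,h)^2dt=\sum_lp_l(h)^2\ge k^{-4k}.$$

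*Step 3: conclusion.* Apply Lemma 2 to
$$p(t,w)=\frac{p^\circ(t,h)\,p^\circ(t,w)}{NC^k}, \tag{A.6}$$
that is, with $\eta_l(t)=L_l(t)p^\circ(t,h)/(NC^k)$. For large $C$ its hypotheses hold, and (A.5) gives $\delta\le e^{-N}$. Take the smallest $k$ with $N\ge\log(2n)$, so that $k\asymp(\log n)^{1/\beta}$. For large $n$,
$$\mathcal E_n\ge C^{-k}(k!)^{-1/2}k^{-4k}\ge k^{-5k},$$
which is the stated bound.

*Nonidentification.* Let $\psi$ be piecewise polynomial. Use $N=k$ and $L_l(t)=(t-t_*)_+^l$. On each product of pieces, $c_\alpha$ is now a polynomial of degree at most $Ck$ in each variable. Making all the $c_\alpha$ vanish imposes at most $Ck^{2K-1}$ conditions on at least $ck^R$ unknowns. Since $R\ge2K$, a nonzero solution exists for some fixed $k$. Then (A.6) has $\delta=0$, and $\tau_*\ne0$ for $h$ outside a proper algebraic set.

If $K=1$, put $v(t)=|\psi(t)|^2h-\{h'\psi(t)\}\psi(t)$, or $v(t)=h$ if $\psi$ vanishes on $I$. Take $p(t,w)=c(t-t_*)_+v(t)'w$. Then $\delta=0$, and $\tau_*>0$ for almost every $h$. ∎

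### A.3 Proof of Theorem 1(c)

We construct an entire curve whose continuation beyond $[0,1]$ traces finer and finer nets. A polynomial cannot be small on all the resulting directions, and analyticity carries this fact back to $[0,1]$.

*Step 1: the curve.* Put $q=K-1$ and $d=R-2K+1\ge1$, so that $\beta=1+d/q$. Decompose $\mathbb R^R$ into the coordinate directions $e_1,e_2,\dots,e_K,\tilde e_2,\dots,\tilde e_K$ and a remaining block $\mathbb R^d$. For $b=2,4,8,\dots$, the *segments of level $b$* are
$$s\mapsto e_j+s\tilde e_j+x\quad(|s|\le2),\qquad 2\le j\le K,\quad x\in A_{j,b}=b^{-(j-1)}\{-2b,\dots,2b\}^d .$$
They are uniformly bounded, and there are $O(b^d)$ of them at level $b$.

Let $g$ be the Fourier transform of a smooth, even, nonnegative function supported in $[-1,1]$, normalized so that $\int g=1$. Then $g$ is an even Schwartz function that is positive on $[0,1]$. It is entire, with $|g(z)|\le C(1+|z|)^{-2}e^{|\operatorname{Im}z|}$. Let $\ell_b\ge1$ be minimal such that
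$$|g(s)|+\int_{|v|\ge s}(1+|v|)|g(v)|\,dv\le b^{-q}\qquad\text{for all }s\ge\ell_b .$$
Rapid decay gives $\ell_b=b^{o(1)}$.

Define $P:\mathbb R\to\mathbb R^R$ to be zero on the negative axis. On the positive axis, let it traverse all the segments one after another, in order of level. Each segment of level $b$ is traversed at constant speed during an interval of length $4\ell_b$. Level $b$ ends at a time $T_b\le b^{d+o(1)}$. Set
$$\psi=ge_1+g*P .$$
This curve is entire, with $|\psi(z)|\le Ce^{|z|}$. Its first coordinate is $g$, so it does not vanish on $[0,1]$. Convolution with $g$ reproduces affine functions. Hence $|\psi-P|\le Cb^{-q}$ on the middle half of every interval of level $b$.

*Step 2: density.* Fix $t\in[0,1]$. Let $S_t$ consist of the points
$$a_1\psi(t)+\sum_{j\ge2}(a_je_j+v_j\tilde e_j)+y,$$
where $|a_1|\le1$, $a_j\in[1/2,1]$ and $|v_j|\le1/2$ for $j\ge2$, and $y\in[-1,1]^d$. This set is the image of $[-1,1]^R$ under an affine map. Since $g$ is positive on $[0,1]$, the map and its inverse are bounded uniformly in $t$.

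Given such a point, set $y_1=y$. For $j=2,\dots,K$, let $x_j$ be a point of $A_{j,b}$ nearest to $y_{j-1}/a_j$, and put $y_j=y_{j-1}-a_jx_j$. By induction, $|y_j|_\infty\le b^{-(j-1)}$. Let $u_j$ be the time at which $P$ passes through $e_j+(v_j/a_j)\tilde e_j+x_j$ on the corresponding segment of level $b$. This time lies in the middle half of its interval. Thus every point of $S_t$ is within $Cb^{-q}$ of some $\Phi_t(u,a)$ with $u\in[0,T_b]^q$ and $a\in[-1,1]^K$.

*Step 3: a large value.* Let $p$ be homogeneous of degree $k$ with $\|p\|=1$. Use the affine coordinates $x\in[-1,1]^R$ on $S_t$. Then $|p|\le C^k$ on this cube, while (A.1) gives $\sup_{[-1/2,1/2]^R}|p|\ge C^{-k}$. So the maximum over the cube of the absolute value of
$$\tilde p=p\prod_r(1-x_r^2)^k$$
is at least $C^{-k}$, and is attained at distance at least $c$ from the boundary.

Bernstein's inequality states that $|\dot f(s)|\le j(1-s^2)^{-1/2}\sup_{[-1,1]}|f|$ for a polynomial $f$ of degree $j$. Near the maximizer, it bounds $|\nabla\tilde p|$ by $Ck\max|\tilde p|$. Hence $|p|\ge|\tilde p|\ge C^{-k}$ on a ball of radius $c/k$. Choose $b\asymp k^{1/q}$ with a large constant, and put $T=T_b\le k^{\beta-1+o(1)}$. Step 2 provides $u^*\in[0,T]^q$ and $a^*\in[-1,1]^K$ with
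$$|p(\Phi_t(u^*,a^*))|\ge C_0^{-k}.$$

*Step 4: return to $[0,1]$.* Put $F(z)=p(\Phi_t(z,a^*))$ for $z\in\mathbb C^q$. By (A.1), there is $C_1\ge1$ such that every polynomial $f$ of total degree at most $N$, $N\ge1$, satisfies
$$\sup_{[0,T]^q}|f|\le(C_1T)^N\|f\|_{L^2([0,1]^q)}.$$
Let $\rho=2C_1T$. On the polydisc of radius $\rho$ we have $|F|\le B:=C^ke^{k\rho}$. If $F_N$ is the Taylor polynomial of total degree $N$, Cauchy's estimates give
$$|F(z)-F_N(z)|\le B(|z|_\infty/\rho)^N\qquad\text{for }|z|_\infty\le\rho/2 .$$
Using this at $u^*$ and on $[0,1]^q$, we obtain
$$C_0^{-k}\le|F(u^*)|\le(C_1T)^N\|F\|_{L^2([0,1]^q)}+2^{1-N}B .$$
For $N=\lceil CkT\rceil$ with $C$ large, the last term is at most $C_0^{-k}/2$. Applying (A.1) in the variable $a$ gives $\|F\|_{L^2([0,1]^q)}\le C^k\|p\|_t$. Therefore, uniformly in $t$,
$$\|p\|_t\ge\exp(-k^{\beta+o(1)}),\qquad\|G_k(t)^{-1}\|_{\rm op}\le\exp(k^{\beta+o(1)}). \tag{A.7}$$
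The same argument gives a finite bound for every fixed $k\ge1$. The case $k=1$ shows that the components are linearly independent on $[0,1]$, so Assumption 3 holds.

*Step 5: estimation.* Use the sample mean of (A.4), with $W$ replaced by $\sum_{l\le k}W_l$. By (A.3), its bias is at most
$$C\sum_{l>k}\frac{\{E_0(h'\zeta)^{2l}\}^{1/2}}{l!}\le C\sum_{l>k}\frac{(\sqrt2|h|)^l}{\sqrt{l!}}\le Ce^{-k}.$$
By (A.7) and (A.2) with $\lambda=1$, its standard deviation is at most $n^{-1/2}\exp(k^{\beta+o(1)})$. For any small $\epsilon>0$, take $k=\lfloor(\log n)^{1/\beta-\epsilon}\rfloor$. Then
$$\mathcal E_n\le Ce^{-k}+n^{-1/2+o(1)}.$$
This proves identification for every $h$. Together with part (b), it proves the stated rate. ∎

### A.4 Proof of Theorem 2

Call a statistic *asymptotically linear* if it equals an average of independent, identically distributed, centered, square-integrable variables, plus $o_p(n^{-1/2})$. The estimator is unchanged by sign changes of the $\hat\psi_r$, so we align their signs with those of the $\psi_r$. Note that $K\ge2$.

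*Step 1: FPCA.* If $f$ is $C^2$ and piecewise $C^4$, a local cubic spline quasi-interpolant has error $O(D^{-4})$, except on boundedly many knot intervals, where its error is $O(D^{-3})$. Its errors in $L^2$, supremum and $C^1$ norm are thus $O(D^{-7/2})$, $O(D^{-3})$ and $O(D^{-2})$. Our choice of $D$ gives $D^{-7/2}=o(n^{-1/2})$.

Let $\Sigma$ be the control covariance operator and $\hat\Sigma$ its estimate. Since $|\mathbf b(t)|^2\le CD$, the $L^2$ errors of $\hat\mu$, $\hat\mu_1$ and the kernel of $\hat\Sigma$ are $O_p(\delta_n)$. Here $\delta_n=D/\sqrt n$, and $\delta_n^2=o(n^{-1/2})$.

For fixed $f\in L^2$ with spline projection $f_D$, we have $\int f\hat\mu=\mathbb P_n\{f_D(t_1)M_1\}$. Its bias is $o(n^{-1/2})$, and $f_D\to f$ in $L^2$. Hence $\int f(\hat\mu-\mu)$ is asymptotically linear. The same argument applies to $\hat\mu_1$ and, with $f_D(t_1,t_2)M_1M_2$, to $\hat\Sigma$.

Because the eigenvalues are positive and simple, first-order perturbation gives
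$$\hat\psi_r-\psi_r=(\lambda_r-\Sigma)^+(\hat\Sigma-\Sigma)\psi_r+O_p(\delta_n^2),\qquad\hat\lambda_r-\lambda_r=\int\psi_r(\hat\Sigma-\Sigma)\psi_r+O_p(\delta_n^2).$$
Here $+$ denotes the bounded pseudoinverse, and the first remainder is in $L^2$. So every bounded linear functional on $L^2$ of $\hat\psi-\psi$ is asymptotically linear. The same holds for $\hat\sigma_m^2-\sigma_m^2$ and for $\hat\chi-\chi$, where $\chi=E\zeta(1)$.

Splines satisfy $\|f\|_\infty\le CD^{1/2}\|f\|_2$ and $\|\dot f\|_\infty\le CD^{3/2}\|f\|_2$. Comparing with the quasi-interpolants, we find that $\hat\mu$ and $\hat\psi$ have supremum error $O_p(n^{-7/26})=o_p(n^{-1/4})$ and $C^1$ error $O_p(n^{-3/26})=o_p(1)$.

*Step 2: expansion of the weight.* Let $\theta=(\mu,\psi,\sigma_m^2,h)$, viewing its finite-dimensional entries as constant functions. Put $V(\theta)=(W,\nabla_hW,Y_1W)$. We work in a $C^1$ ball on which Lemma 1 holds, with the last argument ranging over the ball of radius $h_{\max}$.

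We have
$$dG_k^{-1}=-G_k^{-1}(dG_k)G_k^{-1},\qquad\partial_xH_k=kH_{k-1},\qquad\partial_vH_k=-\tbinom k2H_{k-2}.$$
So up to three differentiations of (4.1) multiply its bound by at most $C^k$. By (A.2) with a larger $\lambda$, the differentiated series converge uniformly. The functions $\mu,\psi$ enter only through their values at the visits and through the integrals defining $G_k$. Therefore
$$|dV[\Delta]|\le B\Big\{\|\Delta\|_2+\sum_j|\Delta(t_j)|\Big\},\qquad|d^2V[\Delta,\Delta]|\le B\|\Delta\|_\infty^2, \tag{A.8}$$
where $B=C(1+|Y_1|)\exp(C\sum_j|M_j|)$ satisfies $E_0B^2<\infty$.

At the true $\theta$, the Cauchy–Schwarz inequality shows that $\mathcal L=E_0\,dV$ is bounded on $L^2$. Each coordinate of $dV$ is also a square-integrable random element of the dual of the Sobolev space $H^1$. That dual is a Hilbert space, so $\mathbb P_ndV-\mathcal L$ has norm $O_p(n^{-1/2})$ there. Taylor's theorem now gives, uniformly over the neighborhood,
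$$\mathbb P_nV(\theta+\Delta)=\mathbb P_nV(\theta)+\mathcal L\Delta+O_p\big(n^{-1/2}\|\Delta\|_{C^1}+\|\Delta\|_\infty^2\big). \tag{A.9}$$

*Step 3: the tilt and the effect.* By (4.2), (A.8) and the law of large numbers, the criterion defining $\hat h$ converges uniformly in probability to $E_0e^{g'(\zeta-\chi)}$. This limit is strictly convex in $g$, and Assumption 2 makes its gradient vanish at $h$. So $\hat h\to h$ in probability. With probability tending to one,
$$\mathbb P_n\{\nabla\hat W(\hat h)-\hat\chi\hat W(\hat h)\}=0 .$$
The derivative in $h$ of the corresponding population equation is
$$J=E_0\{(\zeta-\chi)(\zeta-\chi)'e^{h'\zeta}\},$$
which is positive definite. Step 1 and (A.9) give
$$J(\hat h-h)=A_n+o_p(n^{-1/2}+|\hat h-h|),$$
with $A_n$ asymptotically linear. Hence $\hat h-h$ is asymptotically linear.

A second application of (A.9) shows that $\mathbb P_n\hat W(\hat h)-E_0e^{h'\zeta}$ and $\mathbb P_n\{Y_1\hat W(\hat h)\}-E_0(\bar Ye^{h'\zeta})$ are asymptotically linear. So is $\mathbb P_nY_1-E_0\bar Y$. The theorem follows from (3.1), the central limit theorem and the delta method. ∎
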